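\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Local Linear Convergence of Nested Alternating Optimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of the local linear convergence theorem of Dong, Hinterm\"uller and Sirotenko for a nested Levenberg--Marquardt scheme arising in quantitative magnetic resonance imaging. The function values contract, at an explicit rate, because the Levenberg--Marquardt update does at least as well in its subproblem as one fixed convex combination of the current iterate and the minimizer. The steps then decay faster than the inner tolerances, so every inner loop stops after one step, and a geometric series gives convergence of the iterates. No implicit function theorem, solution map or desingularizing function is needed. An example shows that the lower bound on the inner tolerances, which the original proof uses tacitly, cannot be omitted.
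\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging recovers maps $u$ of tissue parameters from noisy data $f^\delta\approx F(u)$, where $F$ is a nonlinear operator built from the Bloch equations. Dong, Hinterm\"uller and Sirotenko \cite{DHS} regularize this inverse problem by a dictionary that is learned during the reconstruction. With the dictionary and its coefficients collected in a variable $z$, their problem has the form
\begin{equation}
\min_{u\in H_0^1(\Omega),\,z\in Z} J(u,z):=\frac12\|F(u)-f^\delta\|_{L^2(\Omega)}^2+\frac\alpha2\|\nabla u\|_{L^2(\Omega)}^2+\mathcal I_{U_{ad}}(u)+h(u,z)+R(z). \tag{$P$}\label{eq:P}
\end{equation}
Here $\alpha>0$, $\mathcal I_{U_{ad}}$ is the indicator function of a convex set, $h$ is a smooth coupling term, and $R$ may be nonsmooth and nonconvex. Each iteration of their algorithm runs a descent method in $z$ until the step length drops below a tolerance $\eta_k$, and then takes one Levenberg--Marquardt step in $u$. Their main convergence result, \cite[Theorem~7]{DHS}, gives linear convergence of values and iterates near a global minimizer $x^*=(u^*,z^*)$. It assumes a coercive Hessian in $u$, a Kurdyka--{\L}ojasiewicz (KL) inequality with power $q>2$ in $z$ alone, and tolerances of order $k^{-\gamma}$.

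The usual theory of alternating and descent methods does not apply directly. Local convergence to global minimizers and rates are available in \cite{ABRS,ABS,FGP}, with recent refinements in \cite{BMMS}, but these works assume a KL inequality for the whole objective. For the global convergence of nested schemes, see \cite{GSS}. The only proof of the theorem that we know is the original one, which is inspired by \cite{DL}. It constructs a Lipschitz branch $z\mapsto S(z)$ of stationary points of $J(\cdot,z)$ by Robinson's implicit function theorem for generalized equations. It then derives an error bound and a growth estimate for this branch, and compares $J(x_{k+1})$ with $J(x^*)$ by way of $J(S(z_{k+1}),z_{k+1})$. Finally, it controls the trajectory by a desingularizing function and a complexity bound for the inner loop. The proof below uses none of these tools.

\paragraph{Contributions}
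\begin{enumerate}
\item We obtain the contraction of the function values by testing the $u$-subproblem at the single point $(1-t)u_k+tu^*$ (Lemma~\ref{lem:contraction}). This test point is Nesterov's device for convex problems \cite{Nesterov}; Mairal \cite[Proposition~2.7]{Mairal} uses it for general surrogate functions. We apply it to one block of a nonconvex problem. As in \cite{DHS}, the role of $q>2$ is to let strong convexity absorb the coupling error.
\item We observe that near $x^*$ every inner loop stops after its first step. The standard induction that traps the iterates near a minimizer, cf.\ \cite{ABRS,ABS}, then needs only a geometric series (Theorem~\ref{thm:main}). The rate is explicit and does not involve the KL constants, and the restriction $\gamma>1/2$ of \cite{DHS} disappears.
\item The tolerance condition is printed in \cite{DHS} as $\eta_k\lesssim k^{-\gamma}$, while the proof there uses $\eta_k\gtrsim k^{-\gamma}$. We show in Appendix~A that the theorem is false under the upper bound alone, and we prove it under a lower bound alone. Remark~\ref{rem:comparison} compares the two statements in detail.
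\end{enumerate}

\section{The nested Levenberg--Marquardt algorithm}
We write $\|\cdot\|$ for the norm $\|\nabla\cdot\|_{L^2(\Omega)}$ of $H_0^1(\Omega)$, for the norm of $Z$, and for the product norm given by $\|x\|^2=\|u\|^2+\|z\|^2$, $x=(u,z)$. Open balls are denoted by $B_r(\cdot)$, and
\[
f(u):=\tfrac12\|F(u)-f^\delta\|_{L^2(\Omega)}^2,\qquad f^\alpha(u):=f(u)+\tfrac\alpha2\|u\|^2 .
\]
The symbol $\partial$ stands for the limiting subdifferential on $Z$. The convergence proof uses only one of its properties: $\partial(\phi+R)(z)=\nabla\phi(z)+\partial R(z)$ if $\phi$ is $C^1$ and $R(z)$ is finite \cite[Exercise~8.8(c)]{RW}.

\begin{assumption}[On the problem class]\label{ass:problem}
The data of \eqref{eq:P} have the following properties.
\begin{itemize}
\item[(B1)] $\Omega\subset\mathbb R^d$ is a bounded domain, $H_0^1(\Omega)\hookrightarrow L^p(\Omega)$ for some $p\ge2$, and $F:L^p(\Omega)\to L^2(\Omega)$ is of class $C^2$.
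\item[(B2)] $U_{ad}\subset H_0^1(\Omega)$ is nonempty, closed and convex, and it is bounded in $L^p(\Omega)$.
\item[(B3)] $F$ and $F''$ are bounded on $U_{ad}$.
\item[(B4)] $Z$ is a finite-dimensional Hilbert space. The function $h:L^2(\Omega)\times Z\to\mathbb R$ is of class $C^1$, bounded below and convex in $u$, and there is $L_h>0$ with
\[
\|\nabla_zh(u,z)-\nabla_zh(v,z)\|\le L_h\|u-v\|\qquad\text{for all }u,v\in U_{ad},\ z\in Z .
\]
\item[(B5)] $R:Z\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below.
\end{itemize}
\end{assumption}
\noindent
These conditions follow from \cite[Assumption~1]{DHS}, where $U_{ad}=\{u\in H_0^1(\Omega): a\le u\le b\}$. (We allow any $a\le0\le b$; the printed choice $a>0$ makes this set empty.) They imply that $J$ is lower semicontinuous and that $f^\alpha$ is $C^2$ on $H_0^1(\Omega)$.

\subsection{Description of the algorithm}
\paragraph{The $z$-step.} Given $x_k=(u_k,z_k)$, an inner method is applied to $g_k:=h(u_k,\cdot)+R$, starting from $z_k^0=z_k$. It is subject to the same requirement as in \cite[Assumption~2]{DHS}.

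\begin{assumption}[On the inner method]\label{ass:inner}
There are $\sigma_1,\sigma_2>0$ such that, for all $k\ge0$ and $n\ge1$, the inner iterates satisfy
\begin{align}
g_k(z_k^n)&\le g_k(z_k^{n-1})-\tfrac{\sigma_1}2\|z_k^n-z_k^{n-1}\|^2,\label{eq:zdescent}\\
\dist(0,\partial g_k(z_k^n))&\le\sigma_2\|z_k^n-z_k^{n-1}\|.\label{eq:zgrad}
\end{align}
\end{assumption}

\paragraph{The $u$-step.} Let $m(u,v):=\frac12\|F(v)+F'(v)[u-v]-f^\delta\|_{L^2(\Omega)}^2$ be the Gauss--Newton model of $f$ at $v$. The update in $u$ minimizes over $U_{ad}$ the strongly convex function
\[
\Phi_k(u):=m(u,u_k)+\tfrac{\lambda_k}2\|u-u_k\|^2+\tfrac\alpha2\|u\|^2+h(u,z_{k+1})+R(z_{k+1}).
\]

\paragraph{The overall algorithm.} The following is \cite[Algorithm~2]{DHS}, run without an outer stopping test.
\begin{algorithm}[H]
\caption{Nested alternating scheme for \eqref{eq:P}.}\label{alg:main}
\begin{algorithmic}[1]
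\State Take $x_0\in\dom J$, tolerances $\eta_k>0$, and constants $C_{\mathrm{desc}},\bar\lambda>0$.
\For{$k=0,1,2,\dots$}
\State \textbf{$z$-step:} Set $z_{k+1}=z_k^{n_k}$, where $n_k$ is the first $n\ge1$ with $\|z_k^n-z_k^{n-1}\|<\eta_k$.
\State \textbf{$u$-step:} Set $u_{k+1}=\argmin_{U_{ad}}\Phi_k$, with $\lambda_k\in(0,\bar\lambda]$ chosen so that
\begin{equation}
J(u_{k+1},z_{k+1})\le J(u_k,z_{k+1})-\tfrac{C_{\mathrm{desc}}}2\|u_{k+1}-u_k\|^2.\label{eq:udescent}
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}
\noindent
Each $n_k$ is finite by \eqref{eq:zdescent}, since $g_k$ is bounded below.

\subsection{Two basic estimates}
Both estimates of this subsection are standard and also appear in \cite{DHS}. Put
\[
s_k:=\Big(\|u_{k+1}-u_k\|^2+\sum_{n=1}^{n_k}\|z_k^n-z_k^{n-1}\|^2\Big)^{1/2},\qquad c:=\tfrac12\min\{\sigma_1,C_{\mathrm{desc}}\}.
\]
Summing \eqref{eq:zdescent} over $n$, and then adding \eqref{eq:udescent}, gives
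\begin{equation}
J(u_k,z_{k+1})\le J(x_k)\qquad\text{and}\qquad c\,s_k^2\le J(x_k)-J(x_{k+1}).\label{eq:descent}
\end{equation}

\begin{lemma}[Model error]\label{lem:model}
Under Assumption~\ref{ass:problem} there is $L>0$ such that $|m(u,v)-f(u)|\le\frac L2\|u-v\|^2$ for all $u,v\in U_{ad}$.
\end{lemma}
\begin{proof}
With $w:=F(u)-F(v)-F'(v)[u-v]$ we have $m(u,v)-f(u)=\langle\frac12w-F(u)+f^\delta,w\rangle_{L^2(\Omega)}$. Taylor's formula gives $\|w\|_{L^2(\Omega)}\le\frac12\sup_{U_{ad}}\|F''\|\,\|u-v\|_{L^p(\Omega)}^2$. Hence the first factor of the inner product is bounded by (B2) and (B3), and the second is $O(\|u-v\|^2)$ by (B1).
\end{proof}

\begin{remark}[Choice of $\lambda_k$]
Both step size rules of \cite{DHS} are covered by Algorithm~\ref{alg:main}. Indeed, $\Phi_k(u_{k+1})\le\Phi_k(u_k)$ and Lemma~\ref{lem:model} give \eqref{eq:udescent} with $\lambda_k-L$ in place of $C_{\mathrm{desc}}$. So any fixed value $\lambda_k\ge L+C_{\mathrm{desc}}$ is admissible. The backtracking rule starts from $\underline\lambda>0$ and multiplies by $\tau>1$ until \eqref{eq:udescent} holds with the constant $\sigma_{BT}\lambda_k$, where $\sigma_{BT}\in(0,1)$. It is admissible with $C_{\mathrm{desc}}=\sigma_{BT}\underline\lambda$ and $\bar\lambda=\max\{\underline\lambda,\tau L/(1-\sigma_{BT})\}$.
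\end{remark}

\section{Local convergence under the KL-inequality}
The hypotheses at the minimizer are those of \cite[Assumption~3]{DHS}, except that continuity is only required relative to $\dom J$.

\begin{assumption}[On the minimizer]\label{ass:local}
The point $x^*=(u^*,z^*)$ satisfies the following.
\begin{itemize}
\item[(C1)] $x^*$ minimizes $J$ globally, and the restriction of $J$ to $\dom J$ is continuous at $x^*$.
\item[(C2)] There is $\kappa>0$ with $\langle\nabla^2f^\alpha(u^*)v,v\rangle\ge\frac\kappa2\|v\|^2$ for all $v\in H_0^1(\Omega)$.
\item[(C3)] There are $q>2$ and $C_{KL},\nu>0$ such that $g:=h(u^*,\cdot)+R$ satisfies
\begin{equation}
g(z)-g(z^*)\le C_{KL}\dist(0,\partial g(z))^q\label{eq:KL}
\end{equation}
for all $z$ near $z^*$ with $g(z^*)<g(z)<g(z^*)+\nu$.
\end{itemize}
\end{assumption}
\noindent
We write $\Delta_k:=J(x_k)-J(x^*)\ge0$ and fix the constants
\begin{equation}
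M:=\frac{L+\bar\lambda}2,\qquad t:=\frac{\kappa}{\kappa+16M},\qquad Q:=1-\frac{ct}{c+2M}.\label{eq:constants}
\end{equation}
Both $t$ and $Q$ lie in $(0,1)$, and $t$ is chosen so that $\frac\kappa8t(1-t)=2Mt^2$.

\begin{lemma}[Contraction of one outer step]\label{lem:contraction}
Let Assumptions~\ref{ass:problem}--\ref{ass:local} hold. There is $\varepsilon>0$, independent of $k$, $x_0$ and the tolerances, such that
\[
x_k,x_{k+1}\in B_\varepsilon(x^*)\ \text{ and }\ s_k<\varepsilon\qquad\text{imply}\qquad\Delta_{k+1}\le Q\Delta_k .
\]
\end{lemma}
\begin{proof}
Choose $\varepsilon$ so small that the following hold.
\begin{itemize}
\item[(a)] $f^\alpha$ is $\frac\kappa4$-strongly convex on $B_\varepsilon(u^*)$. This is possible by (C2) and the continuity of $\nabla^2f^\alpha$.
\item[(b)] \eqref{eq:KL} holds on all of $B_\varepsilon(z^*)\cap\dom R$. This is possible because, by (C1), $g(z)-g(z^*)=J(u^*,z)-J(x^*)$ lies in $[0,\nu)$ for $z\in\dom R$ near $z^*$, and \eqref{eq:KL} is trivial when this difference is zero.
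\item[(c)] $C_{KL}(\sigma_2s+L_hd)^q\le Mt(s^2+d^2)$ for all $s,d\in[0,\varepsilon]$. This is possible because $q>2$.
\end{itemize}
Put $z:=z_{k+1}$ and $d:=\|u_k-u^*\|$. Our test point is $v:=(1-t)u_k+tu^*\in U_{ad}$, for which $\|v-u_k\|=td$.

By Lemma~\ref{lem:model}, $|\Phi_k(u)-J(u,z)|\le M\|u-u_k\|^2$ on $U_{ad}$. Therefore $\Phi_k(u_{k+1})\le\Phi_k(v)$ gives
\begin{equation}
J(x_{k+1})-J(v,z)\le Ms_k^2+Mt^2d^2.\label{eq:one}
\end{equation}
By (a), the convexity of $h(\cdot,z)$, and $J(u_k,z)\le J(x_k)$,
\begin{equation}
J(v,z)-J(x^*)\le(1-t)\Delta_k+t\big(g(z)-g(z^*)\big)-\tfrac\kappa8t(1-t)d^2.\label{eq:two}
\end{equation}
The sets $\partial g(z)$ and $\partial g_k(z)$ differ by the vector $\nabla_zh(u^*,z)-\nabla_zh(u_k,z)$. So \eqref{eq:zgrad} and (B4) give $\dist(0,\partial g(z))\le\sigma_2s_k+L_hd$, and (b), (c) and $t<1$ yield
\begin{equation}
t\big(g(z)-g(z^*)\big)\le Ms_k^2+Mt^2d^2.\label{eq:three}
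\end{equation}
Add \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}. The terms in $d^2$ cancel by the choice of $t$, and with \eqref{eq:descent} we obtain
\[
\Delta_{k+1}\le(1-t)\Delta_k+2Ms_k^2\le(1-t)\Delta_k+\frac{2M}c(\Delta_k-\Delta_{k+1}).
\]
This rearranges to $\Delta_{k+1}\le Q\Delta_k$.
\end{proof}

\noindent
It remains to keep the iterates inside $B_\varepsilon(x^*)$.

\begin{theorem}[Local linear convergence of Algorithm~\ref{alg:main}]\label{thm:main}
Let Assumptions~\ref{ass:problem}--\ref{ass:local} hold, let $Q$ be given by \eqref{eq:constants}, and put $\theta:=\sqrt Q$. Suppose that $\underline\eta:=\inf_k\eta_k\theta^{-k}>0$, as is the case for tolerances of order $k^{-\gamma}$ with any $\gamma\ge0$. Then there is $r>0$ such that, for every $x_0\in B_r(x^*)\cap\dom J$, the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] The function values satisfy
\[
J(x_{k+1})-J(x^*)\le Q\,\big(J(x_k)-J(x^*)\big).
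\]
\item[(ii)] The iterates converge strongly to a point $\tilde x$ with $J(\tilde x)=J(x^*)$, and
\[
\|x_k-\tilde x\|\le\frac{\theta^k}{(1-\theta)\sqrt c}\,\big(J(x_0)-J(x^*)\big)^{1/2}.
\]
\item[(iii)] The inner loop stops after one step, that is, $n_k=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\varepsilon$ from Lemma~\ref{lem:contraction}. By (C1) there is $r\in(0,\varepsilon/2]$ such that every $x_0\in B_r(x^*)\cap\dom J$ satisfies
\[
\rho:=\sqrt{\Delta_0/c}<\min\{\underline\eta,\ (1-\theta)\varepsilon/2\}.
\]
We prove (i) by induction. Let $k\ge0$ and suppose that $\Delta_{j+1}\le Q\Delta_j$ for all $j<k$. For every $j\le k$, \eqref{eq:descent} then gives
\[
s_j\le\sqrt{\Delta_j/c}\le\rho\theta^j<\eta_j .
\]
The first inner step has length at most $s_j$, so it already passes the stopping test. Hence
\begin{equation}
n_j=1\qquad\text{and}\qquad\|x_{j+1}-x_j\|=s_j\le\rho\theta^j\label{eq:steps}
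\end{equation}
for $j\le k$. Since $r+\rho/(1-\theta)<\varepsilon$, it follows that $x_k,x_{k+1}\in B_\varepsilon(x^*)$ and $s_k<\varepsilon$. Lemma~\ref{lem:contraction} gives $\Delta_{k+1}\le Q\Delta_k$, which completes the induction.

Thus (i) holds, and \eqref{eq:steps} holds for all $j$. This proves (iii) and shows that $(x_k)$ is a Cauchy sequence, whose limit satisfies $\|x_k-\tilde x\|\le\rho\theta^k/(1-\theta)$. By lower semicontinuity, $J(x^*)\le J(\tilde x)\le\lim_kJ(x_k)=J(x^*)$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:comparison}
The wording of \cite[Theorem~7]{DHS} differs from that of Theorem~\ref{thm:main} in three places.
\begin{enumerate}
\item \emph{Tolerances.} The hypothesis is printed there as $\eta_k\lesssim k^{-\gamma}$ with $\gamma>1/2$. It enters the proof through the bound $n_k\lesssim k^{2\gamma}$, which is derived for $\eta_k=k^{-\gamma}$ and rests on a lower bound for $\eta_k$. Theorem~\ref{thm:main} covers all $\eta_k\gtrsim k^{-\gamma}$. Under the upper bound alone, both (i) and (ii) can fail; see Appendix~A.

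One may also take $n_k\le N(k+1)^{2\gamma}$ itself as the hypothesis, with arbitrary tolerances. Then \eqref{eq:steps} is replaced by $\|x_{j+1}-x_j\|\le\sqrt{n_j}\,s_j\le\rho\sqrt N(j+1)^\gamma\theta^j$, which is still summable. The same induction gives (i), and it gives (ii) with any rate in $(\theta,1)$ and a different constant.

\item \emph{The constant in} (ii). The bound is printed there as $CQ_2^k\Delta_0$. If $\Delta_0>0$, this is our bound with $Q_2=\theta$ and $C=1/((1-\theta)\sqrt{c\Delta_0})$. If $\Delta_0=0$, both bounds vanish. With the square root, the constant is independent of $x_0$. Without it, this is impossible (Appendix~A).

\item \emph{Location of the limit.} Given any $r'>0$, (C1) and (ii) with $k=0$ show that $\tilde x\in B_{r'}(x_0)$ once $r$ is small enough. In \cite{DHS} both radii are called $r$. They cannot in general be taken equal (Appendix~A).
\end{enumerate}
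\end{remark}

\section{Conclusion and Outlook}
Local linear convergence of the nested scheme follows from the three inequalities \eqref{eq:one}--\eqref{eq:three} and a geometric series. The $u$-step enters only through a comparison of function values, so no optimality condition in $H^{-1}(\Omega)$ is needed. The assumption $q>2$ is used only in condition (c). The proof therefore also covers $q=2$ when $C_{KL}(\sigma_2^2+L_h^2)\le Mt$, by the Cauchy--Schwarz inequality.

Under the hypotheses of Theorem~\ref{thm:main}, the nested method and the one-step method coincide when they are started close to $x^*$. An explanation of the advantage of nesting observed numerically in \cite{DHS} will therefore need an analysis outside this local regime.

\appendix
\section*{Appendix A: An example concerning the form of the statement}
This appendix justifies the negative assertions in Remark~\ref{rem:comparison}. It is not used in the proof of Theorem~\ref{thm:main}.

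\paragraph{The problem.} Let $\Omega=(0,\pi)$, $F=0$, $f^\delta=0$, $\alpha=1$, $U_{ad}=\{u\in H_0^1(\Omega):|u|\le1\}$ and $Z=\mathbb R$. Fix a nonnegative $w\in C_c^\infty(\mathbb R)$ with $w(z)=3-z$ on $[0,2]$, and set
\[
h(u,z)=\tfrac12w(z)\|u\|_{L^2(\Omega)}^2,\qquad R(z)=\mathcal I_K(z)+\tfrac1{10}\max\{z-1,0\}^2,\qquad K=[0,1]\cup\{1+2^{-j}:j=0,1,\dots\}.
\]
Assumption~\ref{ass:problem} holds, as do the further smoothness, boundedness, compactness and coercivity conditions of \cite{DHS}. The point $x^*=(0,\frac12)$ is a global minimizer with $J(x^*)=0$, and $J$ is continuous there. Condition (C2) holds with $\kappa=2$, and (C3) holds because $g=R$ vanishes near $\frac12$.

\paragraph{The iteration.} Take $\lambda_k=C_{\mathrm{desc}}=1$; then \eqref{eq:udescent} holds because the model is exact. As the inner method take the proximal point iteration
\[
z_k^n\in\argmin_z\ g_k(z)+\tfrac12(z-z_k^{n-1})^2,
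\]
which satisfies Assumption~\ref{ass:inner} with $\sigma_1=\sigma_2=1$. Let $e=\sqrt{2/\pi}\,\sin$, so that $-e''=e$ and $\|e\|=\|e\|_{L^2(\Omega)}=1$. Start at $x_0=(a_0e,\frac12)$ with $0<a_0\le1$, so that $\|x_0-x^*\|=a_0$. The $u$-step gives $u_k=a_ke$ with
\[
a_{k+1}=\frac{a_k}{2+w(z_{k+1})}\in\Big[\frac{a_k}5,\frac{a_k}3\Big].
\]
Hence $g_k(z)=\mu_k(3-z)+R(z)$ with $\mu_k:=a_k^2/2\ge25^{-k}\mu_0$. An inner step from $y\in K$ minimizes $\frac12(z-y-\mu_k)^2+R(z)$, and there are three cases.
\begin{enumerate}
\item If $y+\mu_k\le1$, the new point is $y+\mu_k$.
\item If $y\le1<y+\mu_k$, the new point exceeds $1$. Indeed, the best point of $[0,1]$ is $1$, and $1+2^{-j}$ is strictly better for large $j$.
\item If $y=1+d>1$, the new point is at least $y$. Indeed, every $z\in K$ with $z<y$ has $y-z\ge d/2$, so that $g_k(z)+\frac12(z-y)^2\ge\mu_k(3-y)+d^2/8>g_k(y)$.
\end{enumerate}
In particular $z_k$ is nondecreasing, and $x_k$ converges to a point $\tilde x=(0,\tilde z)$.

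\paragraph{An upper bound on the tolerances does not suffice.} Let $\eta_k=30^{-k}$, so that $\eta_k\lesssim k^{-\gamma}$ for every $\gamma$. However small $a_0$ is, there is $k$ with $\mu_k\ge\eta_k$. The last step of the $k$-th inner loop is then shorter than $\mu_k$, so it falls under case 2 or 3. Thus $z_{k+1}>1$, and
\[
J(x_j)\ge R(z_{k+1})>0\quad\text{for all }j>k,\qquad J(\tilde x)\ge R(z_{k+1})>0 .
\]
So (i) and (ii) both fail, whatever the rate, for starting points arbitrarily close to $x^*$.

\paragraph{The square root and the two radii.} Now let the tolerances be arbitrary. We have $\Delta_0=\frac74a_0^2$. The first inner step falls under case 1, so $\tilde z\ge\frac12+\mu_0$ and
\[
\|x_0-\tilde x\|^2\ge a_0^2+\tfrac14a_0^4 .
\]
Letting $a_0\to0$ shows that $\|x_0-\tilde x\|\le C\Delta_0$ cannot hold with $C$ independent of $x_0$. For $r\le1$, taking $a_0$ slightly below $r$ gives $x_0\in B_r(x^*)$ but $\tilde x\notin B_r(x_0)$. For $r>1$, the ball $B_r(x^*)$ contains $(0,\frac32)$, which is a fixed point of the iteration with $J>0$. Hence no single radius serves both purposes.

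\end{document}
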